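# On the sparsity attainable by transforming a covariance matrix

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A dense covariance matrix can become sparse when a function is applied to its eigenvalues. We determine how much this device can achieve when the function is unrestricted and may depend on the matrix. For a $p\times p$ matrix with uniformly distributed eigenvectors and arbitrary eigenvalues, the best approximation having $s$ nonzero entries per row on some scale explains, up to absolute constants, the same sum of squares as $s\log(ep/s)$ principal components. For a matrix with $r$ equal spikes we find the exact limiting error in the spectral norm, which has a transition at $s\log_2(p/r)=r$. A shifted reciprocal transformation attains both bounds, whatever the eigenvectors, whereas the original, inverse and logarithmic scales are suboptimal. We also show that ignorance of the scale does not worsen the rate of estimation in the Frobenius norm.

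*Some key words*: Bézout's theorem; Factor model; Gaussian width; Matrix transformation; Sparse approximation; Sparsity scale.

## 1. INTRODUCTION

A $p\times p$ covariance matrix $\Sigma^*$ cannot be estimated accurately from $n\ll p$ observations without some structural assumption, and a common one is that $\Sigma^*$ or its inverse is sparse (Bickel & Levina, 2008; Cai et al., 2016). Battey (2019) argued that, when $\Sigma^*$ is a nuisance parameter, the scale on which sparsity is assumed should itself be chosen. One looks for a function $f$, acting on the eigenvalues, that makes $f(\Sigma^*)$ as sparse as possible. That paper supposes a suitable $f$ to have been found, and its simulations suggest that changing scale can help even when $\Sigma^*$ has no structure.

We ask how much sparsity the freedom to choose $f$ supplies by itself. Given $\Sigma^*$ and an allowance of $s$ nonzero entries per row, how close to $\Sigma^*$ can one come by choosing both the scale and the sparse matrix optimally?

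Counting parameters does not settle this, because a rapidly varying function can extract a great deal of information from each entry. Nor do general entropy bounds for algebraic sets. For a set of dimension of order $ps$, those of Zhang & Kileel (2023) contain a term of order $ps\log p$. They leave open the possibility that every covariance matrix is close to one with about $p/\log p$ entries per row on some scale. Were that so, the requirement $s/p\to0$ of Battey (2019) could always be met approximately.

The answer is that $s$ entries per row, on the best scale, are worth about $s\log(ep/s)$ principal components. That much is available for every covariance matrix, and for typical eigenvectors no scale offers more. Theorem 1 establishes this up to constants for arbitrary eigenvalues, and Theorem 2 gives an exact asymptotic formula for spiked matrices. In both, the bound is attained by $f(\lambda)=(\lambda-\sigma)^{-1}$, a shifted power of the kind considered by Box & Cox (1964).

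The closest statistical work fixes a transformation and describes the matrices that it makes sparse (Battey, 2017; Rybak & Battey, 2021; Rybak et al., 2024). It does not optimize over transformations. Our construction borrows from circuit complexity the idea of saving a logarithmic factor by tabulating short vectors (Lupanov, 1956). Müller et al. (2021) developed a lossy version, approximating a rectangular matrix in mean square by the product of a codebook and a sparse matrix. We add control of the spectral norm, a realization through one sparse symmetric matrix, and a matching converse that holds for all matrix functions at once.

The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$, the corresponding distances to a set are $d_{\rm op}$ and $d_{\rm F}$, and $\langle A,B\rangle={\rm tr}(A^{\rm T}B)$. Vectors carry the Euclidean norm. The Gaussian width of a bounded set $Z$ is $\omega(Z)=E\sup_{z\in Z}\langle y,z\rangle$, where $y$ is standard normal. The letters $c$ and $C$ denote positive absolute constants whose values may change. The main arguments are in §2, and auxiliary proofs are in the Appendix.

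## 2. APPROXIMATION ON AN UNRESTRICTED SCALE

### 2.1. General discussion

Let $1\le s\le p$. A symmetric matrix is called $s$-sparse if it has at most $ps$ nonzero off-diagonal entries, and row-wise $s$-sparse if it has at most $s$ in each row. The latter corresponds to Condition 2 of Battey (2019) with $q=0$. When $f$ is free, that condition with $q>0$ can always be met by multiplying $f$ by a small constant.

The matrices that are sparse on some scale all belong to
$$
\mathcal S(s)=\{g(A): A \text{ is symmetric and } s\text{-sparse},\ g:\mathbb R\to\mathbb R\}.
$$
Here $g$ plays the part of $f^{-1}$, but it need not be continuous or injective.

Let $\mathcal R(s)$ consist of the positive-definite matrices $B$ for which $(B-\sigma I)^{-1}$ is $s$-sparse for some $\sigma$ lying below or above all the eigenvalues of $B$. Define $\mathcal R_{\rm row}(s)$ in the same way with row-wise sparsity. Then $\mathcal R_{\rm row}(s)\subset\mathcal R(s)\subset\mathcal S(s)$.

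Absence of structure is expressed as in the simulations of Battey (2019, §4.2).

*Condition* 1. The eigenvalues of $\Sigma^*$ are fixed, and its matrix $U$ of eigenvectors has the Haar distribution on the orthogonal group.

### 2.2. Arbitrary eigenvalues

Put $\bar\lambda={\rm tr}(\Sigma^*)/p$ and $\Delta=\Sigma^*-\bar\lambda I$. Let $\delta_1,\dots,\delta_p$ be the eigenvalues of $\Delta$ in decreasing order of absolute value, and write
$$
V_j=\delta_1^2+\dots+\delta_j^2,\qquad k=\lceil s\log(ep/s)\rceil .
$$
The best multiple of the identity has squared Frobenius error $V_p$. Retaining the $j$ leading principal components of $\Delta$ reduces this by $V_j$.

**THEOREM 1.** *There is an absolute constant $s_0$ such that the following hold for $s_0\le s\le p$.*

(i) *Every positive-definite $\Sigma^*$ satisfies $d_{\rm F}^2\{\Sigma^*,\mathcal R_{\rm row}(s)\}\le V_p-cV_k$.*

(ii) *Under Condition 1, $d_{\rm F}^2\{\Sigma^*,\mathcal S(s)\}\ge V_p-CV_k$ with probability at least $1-2e^{-pk}$.*

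Since $s/p\to0$ implies $k/p\to0$, the next statement is immediate.

**COROLLARY 1.** *Assume Condition 1, $V_p>0$ and $s_0\le s\le p$. As $p\to\infty$, $d_{\rm F}^2\{\Sigma^*,\mathcal S(s)\}/V_p\to1$ in probability if and only if $V_k/V_p\to0$. In particular, if $s/p\to0$ and $\delta_1^2=O(V_p/p)$, no sparse approximation on any scale improves asymptotically on $\bar\lambda I$ in the Frobenius norm.*

### 2.3. The exact spectral norm error for spiked matrices

Let $\Sigma^*=I+\Pi$, where $\Pi$ is an orthogonal projection of rank $r$. This is a factor model with $r$ factors of equal strength. Other values of the noise variance and the strength merely rescale the errors below.

*Condition* 2. As $p\to\infty$, $r/p\to0$, $r/\log p\to\infty$ and $(s/r)\log_2(p/r)\to t\in(0,\infty)$.

**THEOREM 2.** *Assume Condition 2, and define*
$$
\rho(t)=\begin{cases}1/2,&t\le1,\\ \{2^{-t}(1-2^{-t})\}^{1/2},&t>1.\end{cases}
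$$

(i) *Uniformly over projections $\Pi$ of rank $r$, $d_{\rm op}\{\Sigma^*,\mathcal R(s)\}\le\rho(t)+o(1)$.*

(ii) *Under Condition 1, $d_{\rm op}\{\Sigma^*,\mathcal S(s)\}\to\rho(t)$ in probability.*

The matrix $3I/2$ has error $1/2$. For typical loadings, therefore, sparsity is asymptotically useless on every scale until $s$ reaches $r/\log_2(p/r)$. Beyond that point the error falls exponentially in $t$, although the number of nonzero entries remains a vanishing fraction of the $r(p-r)$ parameters of $\Pi$.

*Remark* 1. The constants in Theorem 1 are not sharp, and Theorem 2(i) concerns the average number of entries per row. The constructions place $\sigma$ close to the spectrum of the approximation, so the sparse matrix is ill-conditioned. The lower bounds impose no restriction on conditioning.

### 2.4. Lower bounds valid on every scale

We use four standard facts; see Vershynin (2018, Ch. 5, 7 and 8) for the first three.

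(F1) A bounded set $Z$ is covered by at most $\exp\{C\omega(Z)^2/\epsilon^2\}$ balls of radius $\epsilon$ centred in $Z$. This is Sudakov's inequality.

(F2) For subsets $Z_1,\dots,Z_J$ of the unit ball, $\omega(\bigcup_j Z_j)\le\max_j\omega(Z_j)+(2\log J)^{1/2}$.

(F3) Suppose that the random variable $X_z$ is linear in $z$, with sub-Gaussian norm at most $v\|z\|$, and that $Z$ lies in the unit ball. For $u\ge1$, $\sup_Z|X_z|\le Cv\{\omega(Z)+u\}$ with probability at least $1-2e^{-u^2}$. This is Talagrand's comparison inequality.

(F4) A cap of fixed angular radius $\theta\in(0,\pi/2)$ on the unit sphere of $\mathbb R^N$ has uniform probability $\exp\{N\log\sin\theta+o(N)\}$.

The function $g$ can be eliminated by observing that $B=g(A)$ solves $AB=BA$, an equation linear in each of $A$ and $B$. The following lemma bounds the solution sets of such equations. Its essential feature is that $\log(N/m)$ appears in place of $\log N$.

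**LEMMA 1.** *Let $L(a)=\sum_{j=1}^m a_jL_j$, where the $L_j$ are real matrices of a common size with $N$ columns. Let $Z$ be a set of unit vectors such that each $x\in Z$ satisfies $L(a)x=0$ for some $a$ with $\dim\ker L(a)\le d$. Then*
$$
\omega(Z)^2\le C\{d+m\log(2+N/m)\}.
$$

The proof combines the normal-bundle calculation of Weyl (1939) with a bihomogeneous count of critical points, as used by Safey El Din & Trébuchet (2006).

*Proof.* We may assume that $Z$ is finite and, since $\omega(Z)^2\le N$, that $d<N$. For each $x\in Z$ choose a corresponding unit vector $a_x$. After multiplying $L$ on the left by a generic matrix with $N-d$ rows, every $L(a_x)$ maps onto $\mathbb R^{N-d}$.

The map $F(a,x)=L(a)x$, defined on the product of the two unit spheres, is a submersion at each $(a_x,x)$, because $L(a_x)$ maps $x^\perp$ onto $\mathbb R^{N-d}$. By Sard's theorem it has regular values $b$ tending to zero. The sets $\Gamma=F^{-1}(b)$ are compact manifolds of dimension $q=m+d-2$, and they pass arbitrarily close to all the points $(a_x,x)$. Projection onto the $x$ coordinates does not increase Gaussian width, so it suffices to bound $\omega(\Gamma)$.

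For $y=(y',y'')\in\mathbb R^m\times\mathbb R^N$, the critical points of $z\mapsto y^{\rm T}z$ on $\Gamma$ correspond to the real solutions of
$$
L(a)x=b,\qquad L(a)^{\rm T}\mu+\beta x=y'',\tag{1}
$$
$$
\mu^{\rm T}L_jx+\alpha a_j=y'_j\quad(j=1,\dots,m),\qquad a^{\rm T}a=1,\qquad x^{\rm T}x=1.\tag{2}
$$
For almost every $y$ all critical points are nondegenerate, again by Sard's theorem. The Jacobian of the system is then a nonsingular bordered Hessian at each real solution, so these solutions are isolated among the complex ones.

Divide the unknowns into $(a,\alpha,\beta)$, numbering $m+2$, and $(x,\mu)$, numbering $2N-d$. The $2N-d$ equations (1) have degree at most one in each group. The $m+2$ equations (2) have degree at most two in each group. By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of isolated solutions is at most the coefficient of $u^{m+2}v^{2N-d}$ in $(u+v)^{2N-d}(2u+2v)^{m+2}$. This coefficient is
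$$
D=2^{m+2}\binom{2N-d+m+2}{m+2},\qquad \log D\le Cm\log(2+N/m).
$$

Rescale $\Gamma$ by $2^{-1/2}$ so that it lies in the unit sphere, and let $y$ be standard normal. A point $z$ is critical, with value $\tau$, exactly when $y=\tau z+\nu$ for some $\nu$ orthogonal to $z$ and to the tangent space at $z$. The map $(z,\nu,\tau)\mapsto\tau z+\nu$ has Jacobian $|P_{z,\nu}(\tau)|$, where $P_{z,\nu}$ is the characteristic polynomial, of degree $q$, of the shape operator in direction $\nu$. Since $\|y\|^2=\tau^2+\|\nu\|^2$, the area formula gives, for every measurable $\varphi\ge0$,
$$
E\sum_{z\ \rm critical}\varphi(y^{\rm T}z)=\int E\{\varphi(\xi)|P_{z,\nu}(\xi)|\}\,\pi({\rm d}z,{\rm d}\nu).\tag{3}
$$
Here $\xi$ is a standard normal scalar and $\pi$ is a positive measure not depending on $\varphi$.

For a polynomial $P$ of degree $q$ in $\xi$, hypercontractivity gives $\|P\|_{L^4}\le3^{q/2}\|P\|_{L^2}$ (Janson, 1997, Theorem 5.10). Hölder's inequality then gives $\|P\|_{L^2}\le3^q\|P\|_{L^1}$. By the Cauchy–Schwarz inequality,
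$$
E\{e^{\xi^2/8}|P(\xi)|\}\le2^{1/4}3^qE|P(\xi)|.
$$
Apply (3) with $\varphi(\tau)=e^{\tau^2/8}$ and with $\varphi=1$. As the maximum over $\Gamma$ is a critical value,
$$
E\exp\{(\max_{z\in\Gamma} y^{\rm T}z)^2/8\}\le2^{1/4}3^qD .
$$
Jensen's inequality completes the proof. $\square$

The $s$-sparse matrices form a union of at most $(ep/s)^{ps/2}$ linear spaces $\mathcal A$, one for each maximal pattern of nonzero entries. Each has dimension at most $p+ps/2$ and contains the diagonal matrices. The discriminant of the characteristic polynomial is therefore not identically zero on $\mathcal A$, so matrices with distinct eigenvalues are dense in $\mathcal A$. Any $g$ agrees with a polynomial on the spectrum of a given $A$. Hence the matrices $g(A)$ for which $A$ has distinct eigenvalues are dense in $\mathcal S(s)$, and only these need be considered.

**PROPOSITION 1.** *For every symmetric $B_0$, the set of matrices $(B-B_0)/\|B-B_0\|_{\rm F}$, with $B\in\mathcal S(s)$ and $B\ne B_0$, has squared Gaussian width at most $Cpk$.*

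*Proof.* Fix $\mathcal A$, of dimension $m\le2ps$. Let $Q$ be the orthogonal projection, in the space of $p\times p$ matrices, whose kernel is $\{AB_0-B_0A:A\in\mathcal A\}$. For symmetric $X$ put $L(A)X=Q(AX-XA)$. Then $L(A)\{g(A)-B_0\}=0$. If $A$ has distinct eigenvalues, its commutant has dimension $p$, so $\dim\ker L(A)\le p+m$. Lemma 1, with $N\le p^2$, gives the bound for each $\mathcal A$, and (F2) gives it for their union. $\square$

*Proof of Theorem* 1(ii). Let $Z$ consist of the members of $\mathcal S(s)$ with zero trace and unit Frobenius norm. Since $\mathcal S(s)$ is invariant under $B\mapsto aB+bI$,
$$
d_{\rm F}^2\{\Sigma^*,\mathcal S(s)\}=V_p-\sup_{B\in Z}\langle\Delta,B\rangle^2 .
$$
Write $\Delta=\Delta'+U\Lambda U^{\rm T}$ with $\Lambda={\rm diag}(0,\dots,0,\delta_{k+1},\dots,\delta_p)$. Then $\|\Delta'\|_{\rm F}^2=V_k$ and $\|\Lambda\|_{\rm op}^2\le V_k/k$.

We may take $U$ to be uniform on the special orthogonal group. If ${\rm tr}(B)=0$, then $\langle U\Lambda U^{\rm T},B\rangle$ has mean zero and is $2\|\Lambda\|_{\rm op}\|B\|_{\rm F}$-Lipschitz in $U$. Its sub-Gaussian norm is thus at most $Cp^{-1/2}\|\Lambda\|_{\rm op}\|B\|_{\rm F}$ (Vershynin, 2018, Theorem 5.2.7). Apply Proposition 1 with $B_0=0$ and (F3) with $u^2=pk$. With the stated probability, $\sup_Z|\langle\Delta,B\rangle|\le CV_k^{1/2}$. $\square$

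*Proof of Theorem* 2(ii). The upper bound follows from part (i), proved in §2.5. For the lower bound, fix $0<\theta<\theta'<\pi/4$ with $\sin^2\theta'<2^{-t}$. Suppose that some $B=g(A)$ in $\mathcal S(s)$ satisfies
$$
\|\Sigma^*-B\|_{\rm op}<\tfrac12\sin2\theta.\tag{4}
$$
By Weyl's inequality, $B$ has exactly $r$ eigenvalues above $3/2$. Let $P$ be their spectral projection. As in the $\sin2\theta$ theorem of Davis & Kahan (1970), each principal angle $\phi$ between the ranges of $P$ and $\Pi$ satisfies
$$
\tfrac12\sin2\phi\le\|P\Pi-\Pi P\|_{\rm op}\le\|\Sigma^*-B\|_{\rm op},
$$
because $P\Pi-\Pi P$ is the commutator of $P-I/2$ and $\Sigma^*-B$. The same holds along the segment from $\Sigma^*$ to $B$, where the angles vary continuously from zero. All the angles are therefore at most $\theta$.

Represent $\Pi$ as the projection onto the columns of a $p\times r$ standard normal matrix $G$. Put $W=G(G^{\rm T}G)^{-1/2}$ and $X=PW(W^{\rm T}PW)^{-1/2}$. The columns of $X$ are orthonormal, and $W^{\rm T}X=(W^{\rm T}PW)^{1/2}\succeq(\cos\theta) I$. Since $r/p\to0$, all singular values of $G$ are $p^{1/2}\{1+o_{\rm pr}(1)\}$. Hence
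$$
\langle G/\|G\|_{\rm F},\,r^{-1/2}X\rangle\ge\cos\theta-o_{\rm pr}(1),\tag{5}
$$
where the remainder depends only on $G$.

The range of $P$ is invariant under $A$, so $AX-XM=0$ for a symmetric $r\times r$ matrix $M$. When $A$ has distinct eigenvalues, this equation in $X$ has a solution space of dimension at most $r$. For each $\mathcal A$, apply Lemma 1 with parameter $(A,M)$ and
$$
N=pr,\qquad d=r,\qquad m\le p+ps/2+r^2=o(pr).
$$
The nonrandom set of all such unit solutions $r^{-1/2}X$ has squared width $o(pr)$, uniformly in $\mathcal A$. By (F1) it has an $\epsilon$-net of size $e^{o(pr)}$ for each fixed $\epsilon>0$.

Condition 2 gives $\log(ep/s)\sim\log(p/r)$, so there are at most $2^{\{t+o(1)\}pr/2}$ spaces $\mathcal A$. Take $\epsilon<\cos\theta-\cos\theta'$. By (5) and (F4), the probability that (4) holds for some $B$ is at most
$$
(2^t\sin^2\theta')^{pr/2}e^{o(pr)}+o(1)\to0 .
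$$
The supremum of $\frac12\sin2\theta$ over the admissible $\theta$ is $\rho(t)$. $\square$

### 2.5. Construction on the shifted reciprocal scale

A small set $T$ of variables is given up and used to store a dictionary of linear combinations of the factors. Every other variable is joined to a few members of the dictionary.

**LEMMA 2.** *Let $Y$ be a $p\times r$ matrix whose rows indexed by $T$ vanish. Suppose that each row $i\notin T$ is a linear combination of at most $u_i$ members of a dictionary of $J$ vectors in $\mathbb R^r$. Put $m=\sum_{i\notin T}u_i+(J+r)r$.*

(i) *If $|T|\ge J+r$, then $YY^{\rm T}$ is a limit of inverses of positive-definite matrices with at most $2m$ nonzero off-diagonal entries.*

(ii) *If $u\ge\max_i u_i$ is a positive integer and $|T|\ge J+r+2m/u$, then $YY^{\rm T}$ is a limit of inverses of positive-definite, row-wise $(u+2)$-sparse matrices.*

*The same conclusions hold with $YY^{\rm T}$ replaced by any positive-semidefinite matrix whose range lies in that of $Y$.*

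*Proof.* Write the rows outside $T$ as $KD$, where $D$ is the $J\times r$ dictionary and row $i$ of $K$ has at most $u_i$ nonzero entries. For $\epsilon>0$ put
$$
M=\begin{pmatrix}KD\\ \epsilon D\end{pmatrix},\qquad H=\begin{pmatrix}I&-K/\epsilon\\-K^{\rm T}/\epsilon&\gamma I\end{pmatrix},
$$
with $\gamma$ large enough that $H\succ0$. The upper block of $HM$ vanishes.

Let $z\sim N(0,I_r)$ and $v\mid z\sim N(Mz,\eta H^{-1})$. The concentration matrix of $(v,z)$ is
$$
\eta^{-1}\begin{pmatrix}H&-HM\\-M^{\rm T}H&M^{\rm T}HM+\eta I\end{pmatrix}.
$$
It has at most $m$ nonzero entries above the diagonal, as does that of $(v,\epsilon z)$. Call the last $J+r$ coordinates of $(v,\epsilon z)$ auxiliary, and place them in $T$. Fill the rest of $T$ with independent variables of variance $\eta$. As $\eta\to0$ and then $\epsilon\to0$, the covariance matrix tends to $YY^{\rm T}$. This proves (i).

For (ii), replace each auxiliary variable having $j$ neighbours in the concentration graph by $1+\lfloor j/u\rfloor$ copies. This requires at most $J+r+2m/u$ places in $T$. Give its diagonal entry to one copy, and share its edges so that each copy receives at most $u$. Add to the quadratic form $\kappa$ times the sum of squared differences between consecutive copies. Each row now has at most $u+2$ nonzero off-diagonal entries.

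On the subspace where the copies agree, the quadratic form is the original one. Block inversion with respect to this subspace shows that the new matrix is positive definite for large $\kappa$. It also shows that, as $\kappa\to\infty$, the inverse tends to the original covariance matrix with the auxiliary variables repeated. Their variances vanish in the limits taken above, which proves (ii).

Finally, a positive-semidefinite matrix with range in that of $Y$ equals $(YR)(YR)^{\rm T}$ for some $r\times r$ matrix $R$, and $YR$ has dictionary $DR$. $\square$

*Proof of Theorem* 1(i). Put $\epsilon=1/32$, $b=6/\epsilon$, $a=\epsilon^2/(6b)$ and $s_0=1/a$. Let
$$
h=\lfloor as\rfloor,\qquad \ell=1+\lfloor\log(p/s)/\log b\rfloor,\qquad r=h\ell .
$$
Then $ck\le r\le abp<p/2$, so $V_r\ge cV_k$. Among $\delta_1,\dots,\delta_r$, retain those of a sign that accounts for at least half of $V_r$. Write the corresponding part of $\Delta$ as $\pm G$, where $G\succeq0$ and $\|G\|_{\rm F}^2\ge V_r/2$. Factorize $G=XW^{\rm T}$, where $W$ has $r$ orthonormal columns, so that $\|X\|_{\rm F}=\|G\|_{\rm F}$.

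Let $T$ index the $\lfloor\epsilon^2p\rfloor$ shortest rows of $X$, and set these to zero. Cut each other row into $h$ blocks of length $\ell$. Replace each block by the nearest multiple of a point in an $\epsilon$-net of the unit sphere of $\mathbb R^\ell$. The resulting matrix $Y$ satisfies $\|X-Y\|_{\rm F}\le2\epsilon\|G\|_{\rm F}$, with $u_i\le h$ and a dictionary of size $J\le h(3/\epsilon)^\ell$.

We have $(J+r)\ell\le hb^\ell\le abp$. With $u=\lfloor s\rfloor-2\ge s/2$,
$$
J+r+2m/u\le abp+4ap+4a^2bp\le3abp=\epsilon^2p/2\le|T| ,
$$
so Lemma 2(ii) applies. Let $P$ project onto the range of $Y$, and put $G'=PGP$ and $B=\bar\lambda I\pm G'$. If the sign is negative then $\|G'\|_{\rm op}\le\|G\|_{\rm op}<\bar\lambda$. Thus $B$ is positive definite and lies in the closure of $\mathcal R_{\rm row}(s)$.

The matrix $G-G'$ has rank at most $2r$, and $\|G-G'\|_{\rm F}\le2\|(I-P)X\|_{\rm F}\le4\epsilon\|G\|_{\rm F}$. By von Neumann's trace inequality,
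$$
|\langle\Delta,G-G'\rangle|\le V_{2r}^{1/2}\,4\epsilon\|G\|_{\rm F}\le8\epsilon\|G\|_{\rm F}^2 .
$$
Since $\pm\langle\Delta,G\rangle=\|G\|_{\rm F}^2\ge\|G'\|_{\rm F}^2$,
$$
V_p-\|\Sigma^*-B\|_{\rm F}^2=\pm2\langle\Delta,G'\rangle-\|G'\|_{\rm F}^2\ge(1-16\epsilon)\|G\|_{\rm F}^2\ge V_r/4 .\qquad\square
$$

For the spectral norm, rounding errors must be prevented from aligning, and $T$ must be chosen more carefully. The next two lemmas, proved in the Appendix, serve these purposes. The second is of a known type (Lunin, 1989).

**LEMMA 3.** *Fix $\theta\in(0,\pi/4)$. For large $\ell$ there is a set $\mathcal D\subset\mathbb R^\ell$ of size $\exp\{-\ell\log\sin\theta+o(\ell)\}$ with the following property. For every unit vector $w$ there is a random vector $\psi$ such that*
$$
E(\psi)=0,\qquad\|\psi\|\le2,\qquad E(\psi\psi^{\rm T})\preceq\{\tan^2\theta+o(1)\}I/\ell,
$$
*and $w+\psi$ is a multiple of a member of $\mathcal D$ with probability at least $1-\ell^{-2}$. The $o(1)$ term is uniform in $w$.*

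**LEMMA 4.** *If $W$ is a $p\times r$ matrix with orthonormal columns and $j\le p/2$, then some $j$ rows of $W$ form a matrix of squared spectral norm at most $4(j+r)/p$.*

*Proof of Theorem* 2(i). For $t\le1$ take $B=3I/2$. For $t>1$ fix $\theta\in(0,\pi/4)$ with $\sin^2\theta>2^{-t}$. Put $\kappa=-\log\sin\theta$ and choose $\gamma\in(0,1)$ with $2\kappa/\gamma<t\log2$. Let
$$
\ell=\lfloor\gamma\kappa^{-1}\log(p/r)\rfloor,\qquad h=\lceil r/\ell\rceil .
$$
By Condition 2, $\ell\to\infty$, $h\sim r/\ell$, $r\ell^6/p\to0$ and $\lim 2h/s<1$.

Write $\Pi=WW^{\rm T}$ with $W^{\rm T}W=I_r$, and cut row $i$ of $W$ into blocks $w_{i1},\dots,w_{ih}$ of length $\ell$. If necessary, pad the last block with zeros and discard the extra coordinates after rounding. The dictionary contains, in each block position, the set $\mathcal D$ of Lemma 3 and the coordinate vectors. Then $J+r\le h(p/r)^{\gamma+o(1)}$, whence
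$$
(J+r)r=o(ph),\qquad J+r=o(p).
$$
By Lemma 4 there is a set $T$ of $J+r$ rows on which $W$ has spectral norm $o(1)$.

Call a block heavy if $\|w_{ib}\|^2>\ell^3/p$. There are at most $ph/\ell^2$ heavy blocks. Put $\psi_{ib}=0$ if $i\in T$ or if the block is heavy or zero. Otherwise let $\psi_{ib}$ be $\|w_{ib}\|$ times the vector that Lemma 3 associates with $w_{ib}/\|w_{ib}\|$, independently for different blocks. Assemble these into a $p\times r$ matrix $\Psi$, and let $Y$ be $W+\Psi$ with the rows in $T$ set to zero.

Each block of $Y$ uses at most one dictionary vector, apart from the heavy blocks and a random collection of expected size at most $ph/\ell^2$, which use at most $\ell$ each. By Markov's inequality, the quantity $m$ in Lemma 2 is at most $ph\{1+o_{\rm pr}(1)\}$. Hence $2m\le ps$ with probability tending to one.

Since $\sum_i\|w_{ib}\|^2\le\ell$, the block-diagonal matrix $E(\Psi^{\rm T}\Psi)$ is at most $\{\tan^2\theta+o(1)\}I$. For a unit vector $x$, the entries of $\Psi x$ are independent and centred. By Hoeffding's lemma they are sub-Gaussian with variance parameter $4\ell^3/p$. For unit vectors $x,x'$ and fixed $\eta\in(0,1)$, the inequalities of Bernstein and Hoeffding give
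$$
{\rm pr}\big(\big|\|\Psi x\|^2-E\|\Psi x\|^2\big|>\eta\big)+{\rm pr}\big(|x'^{\rm T}W^{\rm T}\Psi x|>\eta\big)\le4\exp(-c\eta^2p/\ell^6).
$$
Take a union bound over $x,x'$ in a $1/4$-net of size at most $9^r$. As $r\ell^6/p\to0$, we obtain $\|\Psi\|_{\rm op}\le\tan\theta+o_{\rm pr}(1)$ and $\|W^{\rm T}\Psi\|_{\rm op}=o_{\rm pr}(1)$, uniformly in $W$.

There is therefore a realization with $2m\le ps$ and
$$
\|W^{\rm T}Y-I\|_{\rm op}=o(1),\qquad \|(I-\Pi)Y\|_{\rm op}\le\tan\theta+o(1).
$$
The projection $P$ onto the range of $Y$ has rank $r$ and satisfies $\|P-\Pi\|_{\rm op}\le\sin\theta+o(1)$.

Put $\beta=\cos2\theta$ and $B=3I/2+\beta(P-I/2)$. By Lemma 2(i), $B$ lies in the closure of $\mathcal R(s)$. Because $2\Pi-I$ and $2P-I$ both have square $I$,
$$
4(\Sigma^*-B)^2=(1-\beta)^2I+4\beta(\Pi-P)^2\preceq\{\sin^22\theta+o(1)\}I .
$$
Letting $\sin^2\theta$ decrease to $2^{-t}$ completes the proof. $\square$

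## 3. IMPLICATIONS

### 3.1. The original, inverse and logarithmic scales

The three scales singled out by Battey (2019) fall short of the optimum in Theorem 2.

**PROPOSITION 2.** *Let $\Sigma^*=I+\Pi$ satisfy Conditions 1 and 2. With probability tending to one, every positive-definite $B$ for which $B$, $B^{-1}$ or $\log B$ is $s$-sparse satisfies $\|\Sigma^*-B\|_{\rm op}\ge c(1+t)^{-1/2}$.*

Measured in units of $r/\log_2(p/r)$, the number of entries per row needed for a small error $\epsilon$ is thus at least of order $\epsilon^{-2}$ on these scales. On the best scale it is about $2\log_2(1/\epsilon)$.

### 3.2. Estimation when the scale is unknown

Let $S_n=n^{-1}\sum_iX_iX_i^{\rm T}$, where $X_1,\dots,X_n$ are independent $N(0,\Sigma^*)$ vectors and $\|\Sigma^*\|_{\rm op}\le K$. Put $\mathcal S_K(s)=\{B\in\mathcal S(s):0\preceq B\preceq KI\}$ and $\delta^2=C_0K^2pk/n$, where $C_0$ is a sufficiently large absolute constant. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\mathcal S_K(s)$, and let $\hat\Sigma$ be its member nearest to $S_n$, both in the Frobenius norm.

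**THEOREM 3.** *With probability at least $1-e^{-pk}$,*
$$
\|\hat\Sigma-\Sigma^*\|_{\rm F}\le5\,d_{\rm F}\{\Sigma^*,\mathcal S_K(s)\}+CK\{ps\log(ep/s)/n\}^{1/2}.
$$

Under the growth conditions of Cai & Zhou (2012), the minimax squared Frobenius error is of order $ps(\log p)/n$ even when $\Sigma^*$ is known to be sparse on the original scale. Searching over all scales therefore costs at most a constant factor in rate. We make no claim that $\hat\Sigma$ can be computed efficiently.

*Remark* 2. There is no analogue in the spectral norm. By Lemma 2(i) with $r=J=1$, the closure of $\mathcal R(2)$ contains $I+vv^{\rm T}$ for every unit vector $v$ with two zero entries. Uniformly consistent estimation of these matrices in the spectral norm requires $p/n\to0$ (Cai et al., 2015).

## 4. AN EXAMPLE

Battey (2019, §4.2) generated matrices with uniformly distributed eigenvectors and independent gamma eigenvalues of shape $\tau$, and retained a small proportion $\alpha$ of the entries. As $p\to\infty$, the relative Frobenius error of $\bar\lambda I$ tends to $(1+\tau)^{-1/2}$. With $s=\alpha p$ we have $k/p\to\alpha\log(e/\alpha)$, and the exponential tail of the gamma distribution makes the limit of $V_k/V_p$ at most of order $\alpha\log^3(e/\alpha)$. By Theorem 1, the least relative error over all scales is asymptotically
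$$
(1+\tau)^{-1/2}\big[1-O\{\alpha\log^3(e/\alpha)\}\big].
$$
This limits every estimator obtained by transforming back from a matrix of that sparsity, however the scale is selected and whatever the sample size.

The leading term is 58% for $\tau=2$ and 45% for $\tau=4$, and is attained asymptotically by $p^{-1}{\rm tr}(S_n)I$. The errors reported for thresholding on the logarithmic scale are 76% and 73%. Its advantage over thresholding $S_n$ in that experiment is therefore more plausibly due to shrinkage of eigenvalues than to the detection of sparse structure.

## APPENDIX

*Proof of Lemma* 3. Let $\beta$ be the probability of a cap of angular radius $\theta$, and draw $\lceil2\ell^{10}/\beta\rceil$ independent uniform unit vectors. By (F4) their number is as required.

Fix a unit vector $w_0$. Except with probability at most $\exp(-\ell^{10}/4)$, at least $\ell^{10}$ of the points $v$ fall in the cap about $w_0$. Given which points do so, the vectors $\zeta=v/(v^{\rm T}w_0)-w_0$ are independent and spherically symmetric in $w_0^\perp$, with norm at most $\tan\theta<1$. They have mean zero and second-moment matrix at most $(\tan^2\theta)I/(\ell-1)$.

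By Hoeffding's inequality, each entry of their empirical mean and second-moment matrix is within $\ell^{-4}$ of its expectation, except with probability at most $2\exp(-\ell^2/2)$. For large $\ell$, some realization $\mathcal D$ therefore has all these properties for every $w_0$ in an $\ell^{-3}$-net of size at most $(3\ell^3)^\ell$.

Given $w$, take the nearest $w_0$ in the net, choose one of its vectors $\zeta$ uniformly, and put $\psi_0=w_0+\zeta-w$. Then $w+\psi_0$ is a multiple of a member of $\mathcal D$. The mean $b=E(\psi_0)$ has norm at most $2\ell^{-3}$, and
$$
E(\psi_0\psi_0^{\rm T})\preceq\{(\tan^2\theta)/(\ell-1)+C\ell^{-3}\}I .
$$
Let $\psi=\psi_0$ with probability $1-\ell^{-2}$ and $\psi=-(\ell^2-1)b$ otherwise. Then $E(\psi)=0$ and $\|\psi\|\le2$, and the second-moment bound increases by at most $4\ell^{-4}I$. $\square$

*Proof of Lemma* 4. We use the barrier argument of Batson et al. (2012). Put $u_i=4(r+i)/p$, and let $M_i$ be the sum of $ww^{\rm T}$ over the first $i$ selected rows. We maintain
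$$
M_i\prec u_iI,\qquad {\rm tr}\{(u_iI-M_i)^{-1}\}\le p/4,
$$
which holds for $M_0=0$. Let $R=(u_{i+1}I-M_i)^{-1}$ and $\eta={\rm tr}\{(u_iI-M_i)^{-1}\}-{\rm tr}(R)$, so that $\eta\ge(4/p){\rm tr}(R^2)$.

The sum of $w^{\rm T}(R+R^2/\eta)w$ over all rows is ${\rm tr}(R)+{\rm tr}(R^2)/\eta<p/2$. At least $p/2$ rows are unused, so one of them has $w^{\rm T}(R+R^2/\eta)w<1$. Select it. Then $M_{i+1}\prec u_{i+1}I$, and by the Sherman–Morrison formula the new trace is
$$
{\rm tr}(R)+\frac{w^{\rm T}R^2w}{1-w^{\rm T}Rw}\le{\rm tr}(R)+\eta\le p/4 .\qquad\square
$$

*Proof of Proposition* 2. We compare a trace with a Frobenius norm, as Bhattacharjee et al. (2023) did for the matrix of ones. Each $\Pi_{ii}$ has the beta distribution with parameters $r/2$ and $(p-r)/2$. Since $r/\log p\to\infty$, we have $\max_i\Pi_{ii}\le2r/p$ with probability tending to one.

Given $\Pi_{ii}$, the rest of row $i$ is uniform on a sphere of squared radius at most $\Pi_{ii}$. Hence $E\exp(cp\Pi_{ij}^2/\Pi_{ii})\le2$ for $i\ne j$. By Markov's inequality these exponentials sum to at most $p^3/s$, with probability tending to one. Jensen's inequality then bounds the sum of $\Pi_{ij}^2$ over any $\lfloor ps\rfloor$ off-diagonal positions by $C(rs/p)\log(p/s)$. With the diagonal included, the sum is at most $C(1+t)r^2/p$.

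Let $f$ be one of the three functions, and suppose that $f(B)$ is $s$-sparse and $\epsilon=\|\Sigma^*-B\|_{\rm op}\le1/2$. Then $B\succeq I/2$ and $\|f(B)-f(\Sigma^*)\|_{\rm op}\le2\epsilon$. For the inverse this follows from the resolvent identity, and for the logarithm from
$$
\log B-\log\Sigma^*=\int_0^\infty(B+uI)^{-1}(B-\Sigma^*)(\Sigma^*+uI)^{-1}\,{\rm d}u .
$$
The $s$-sparse matrix $A=\{f(B)-f(1)I\}/\{f(2)-f(1)\}$ thus has $\|A-\Pi\|_{\rm op}\le4\epsilon$. By the Cauchy–Schwarz inequality on the support of $A$,
$$
(1-4\epsilon)r\le\langle\Pi,A\rangle\le C(1+t)^{1/2}rp^{-1/2}(r^{1/2}+4\epsilon p^{1/2}).
$$
Divide by $r$ and use $r/p\to0$. $\square$

*Proof of Theorem* 3. By Proposition 1 and (F2), the part of $\mathcal S(s)$ in any Frobenius ball of radius $R$ has width at most $CR(pk)^{1/2}$. By (F1) it is covered by $e^{Cpk}$ balls of radius $R/2$. On iterating down to radius $\delta/4$, a ball of radius $2^j\delta$ contains at most $e^{C(j+2)pk}$ members of $\mathcal N$.

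Let $B_0$ be the member of $\mathcal N$ nearest to $\Sigma^*$, so that $\|B_0-\Sigma^*\|_{\rm F}\le d_{\rm F}\{\Sigma^*,\mathcal S_K(s)\}+\delta$. For $B\in\mathcal N$ and $D=B-B_0$ we have $\|D\|_{\rm op}\le K$. Bernstein's inequality for Gaussian quadratic forms gives
$$
{\rm pr}\big(\langle S_n-\Sigma^*,D\rangle>\|D\|_{\rm F}^2/4\big)\le\exp(-cn\|D\|_{\rm F}^2/K^2).
$$
Sum over the shells $2^{j-1}\delta\le\|D\|_{\rm F}<2^j\delta$ for $j\ge1$. For large $C_0$ the total probability is at most $e^{-pk}$. Outside this event, $D=\hat\Sigma-B_0$ satisfies
$$
\|D\|_{\rm F}^2\le2\langle S_n-B_0,D\rangle\le\|D\|_{\rm F}^2/2+2\|\Sigma^*-B_0\|_{\rm F}\|D\|_{\rm F}.
$$
Hence $\|\hat\Sigma-\Sigma^*\|_{\rm F}\le5\|B_0-\Sigma^*\|_{\rm F}$. $\square$

## REFERENCES

BATSON, J., SPIELMAN, D. A. & SRIVASTAVA, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41**, 1704–21.

BATTEY, H. S. (2017). Eigen structure of a new class of covariance and inverse covariance matrices. *Bernoulli* **23**, 3166–77.

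BATTEY, H. S. (2019). On sparsity scales and covariance matrix transformations. *Biometrika* **106**, 605–17.

BHATTACHARJEE, R., DEXTER, G., MUSCO, C., RAY, A., SACHDEVA, S. & WOODRUFF, D. P. (2023). Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826.

BICKEL, P. J. & LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36**, 2577–604.

BOX, G. E. P. & COX, D. R. (1964). An analysis of transformations (with discussion). *J. R. Statist. Soc.* B **26**, 211–52.

CAI, T. T., LIU, W. & ZHOU, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44**, 455–88.

CAI, T. T., MA, Z. & WU, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Prob. Theory Rel. Fields* **161**, 781–815.

CAI, T. T. & ZHOU, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40**, 2389–420.

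DAVIS, C. & KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

JANSON, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

LUNIN, A. A. (1989). Operator norms of submatrices. *Math. Notes* **45**, 248–52.

LUPANOV, O. B. (1956). On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* **111**, 1171–4.

MORGAN, A. & SOMMESE, A. (1987). A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.* **24**, 101–13.

MÜLLER, R. R., GÄDE, B. & BEREYHI, A. (2021). Linear computation coding. arXiv:2102.00398.

RYBAK, J. & BATTEY, H. S. (2021). Sparsity induced by covariance transformation: Some deterministic and probabilistic results. *Proc. R. Soc.* A **477**, 20200756.

RYBAK, J., BATTEY, H. S. & BHARATH, K. (2024). Regression graphs and sparsity-inducing reparametrizations. arXiv:2402.09112.

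SAFEY EL DIN, M. & TRÉBUCHET, P. (2006). Strong bi-homogeneous Bézout theorem and its use in effective real algebraic geometry. arXiv:cs/0610051.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

WEYL, H. (1939). On the volume of tubes. *Am. J. Math.* **61**, 461–72.

ZHANG, Y. & KILEEL, J. (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.
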